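# A Dimension Barrier for Structured Prediction with Non-Quadratic Radial Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares regression onto an Implicit Loss Embedding (ILE) handles the Hamming loss on $2^\ell$ labels in dimension $\ell$. The learning objectives that Cantelobre et al. (2020) derive from their PAC-Bayes bound use a smoothed, unsquared norm instead. We ask how large an embedding must be for such an objective to be Fisher consistent, when the embedding and the decoder can be chosen freely. We prove that a consistent embedding of dimension $d\ge2$ holds at most $2d+1$ distinguishable labels. This bound is sharp. It holds for every task loss, every level of smoothing, and a class of surrogates that contains both objectives. For the Hamming loss, the least dimension is exactly $2^\ell-1$. For the relaxed objective, we classify all consistent embeddings of every loss with at least six distinguishable labels.

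## 1. Introduction

In structured prediction, the number of labels is usually exponential in the size of the problem. Tagging a piece of music with $\ell$ possible emotions, for example, involves $2^\ell$ labels. The ILE method (Ciliberto et al., 2020) maps each label to a vector $\varphi(y)$, regresses on these vectors by least squares, and decodes the result. For the Hamming loss $\ell$ coordinates suffice, whereas the 0–1 loss needs $2^\ell-1$.

Cantelobre et al. (2020) prove a PAC-Bayes excess risk bound in this framework. Its penalty is linear in the dimension of the embedding, which favors structured losses. The bound involves the unknown conditional mean of $\varphi(y)$, so for learning they replace this mean by the observed $\varphi(y_i)$, using the triangle inequality. The resulting objective and its relaxation charge a residual $v$ at input $x$, respectively,

$$
\mathbb E\,\big\|v+\sigma\sqrt{k(x,x)}\,\xi\big\|
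\qquad\text{and}\qquad
\sqrt{\beta+\|v\|^2}. \tag{1}
$$

Here $\sigma^2$ is the posterior variance, $k$ is the input kernel, $\xi$ is a standard Gaussian vector in the embedding space $\mathcal H$, and $\beta=\sigma^2\dim(\mathcal H)k(x,x)$. We call these the *Gaussian* and *relaxed* objectives.

**Consistency.** The substitution gives a valid upper bound, but it moves the population minimizer from the mean to a smoothed geometric median. Two label distributions can have the same median and different optimal outputs, in which case no decoder serves both.

**Dimension.** One may hope to repair this by changing the embedding. A one-hot embedding always works, but it gives up the benefit of structure. We ask whether anything smaller works, and find that it rarely does.

**Prior work.** Ramaswamy and Agarwal (2016) introduced the convex calibration dimension, and Finocchiaro et al. (2021) developed their lower-bound technique. Zhang (2026a,b) recently proved quadratic and exponential lower bounds for the F1 and Jaccard losses. These bounds apply to all convex surrogates, so they cannot exceed the dimension used by least squares. For the Hamming loss they stop at $\ell$.

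Khurana et al. (2025) give consistency criteria for differentiable surrogates in terms of level sets. The first step of our Lemma 1 is the level-set argument of this line of work. The cross-polytope, which is our extremal example, was used with the square loss by Nueve et al. (2024).

For max-margin surrogates, the consistent task losses are studied by Nowak-Vila et al. (2022) and Fei and Luo (2026). Laforgue et al. (2020) propose robust radial surrogates for structured prediction, and Mao et al. (2024) compare robust and square losses in scalar regression. Cervone et al. (2012) replace the mean of embedded ballots by their geometric median. I know of no earlier dimension bound that separates radial surrogates from least squares.

**Contributions.**

- We prove the sharp bound of $2d+1$ labels, for every task loss and every radial surrogate of power type (Theorem 1).
- We show that these surrogates are consistent for the Hamming or Kendall loss exactly when the embedded labels are affinely independent (Corollary 1).
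- For the relaxed objective, we classify the consistent embeddings and compute their least dimension (Theorem 2 and Corollary 2).
- We determine the order of the resulting excess risk for the usual Hamming embedding (Proposition 3).

Section 2 sets up the problem. Section 3 proves the general bound and Section 4 the classification. Section 5 examines the posterior variance, and Section 6 discusses the scope of the results.

## 2. Structured prediction with radial surrogates

In this section, we define the surrogates and turn consistency into a geometric condition.

### 2.1 Losses and embeddings

Let $\mathcal Y$ be a set of $n\ge2$ labels, $\mathcal Z$ a finite set of outputs, and $\Delta:\mathcal Z\times\mathcal Y\to\mathbb R$ a loss. An output is *optimal* for a distribution $p$ on $\mathcal Y$ if it minimizes $\sum_yp_y\Delta(z,y)$. We assume throughout that:

- every output is the only optimal output for some $p$;
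- labels are *distinguishable*, meaning that $\Delta(\cdot,y)-\Delta(\cdot,y')$ is nonconstant for $y\ne y'$.

Any nontrivial loss takes this form after deleting unneeded outputs and merging labels.

An *embedding* is any map $y\mapsto\varphi_y$ into a Euclidean space $\mathcal H$. Its dimension $d$ is that of the affine hull of its image, which we identify with $\mathbb R^d$.

Vectors in $\mathbb R^{\mathcal Y}$ are multiplied pointwise. Let $V\subset\mathbb R^{\mathcal Y}$ be the space of affine functions of $\varphi_y$. For $f\in V$, let $\nabla f\in\mathbb R^d$ be the gradient of the corresponding affine function. The space of affine dependencies is

$$
K=V^\perp=\Big\{c:\ \sum_yc_y=0,\ \sum_yc_y\varphi_y=0\Big\},\qquad \dim K=n-1-d.
$$

A label $y$ is *free* if $c_y=0$ for all $c\in K$.

### 2.2 Radial surrogates and consistency

**Definition 1 (Radial surrogate).** A radial surrogate is $S(u,y)=F(\|u-\varphi_y\|^2)$, where $F$ is real-analytic near $[0,\infty)$ and $v\mapsto F(\|v\|^2)$ has a positive definite Hessian everywhere. Then $F'>0$, and we set $h=1/F'$. The surrogate is *of power type* if, for some $\gamma\notin\{0,1\}$,

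$$
\frac{s\,h'(s)}{h(s)}\to\gamma
\quad\text{and}\quad
\frac{s\,h''(s)}{h'(s)}\to\gamma-1
\qquad(s\to\infty).
$$

The square loss has constant $h$ and is not of power type.

**Example 1.** For $\beta>0$, $q\ge1$ and $q\ne2$, the function $F(s)=(\beta+s)^{q/2}$ is of power type, with $\gamma=1-q/2$. The relaxed objective is the case $q=1$.

**Example 2.** Let $F(\|v\|^2)=\mathbb E\|v+\varsigma\xi\|$, with $\varsigma>0$ and $D=\dim\mathcal H$. Each directional second derivative is a Gaussian average of a nonzero positive measure, so the Hessian is positive definite. Insert
$\|v\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\|v\|^2})t^{-3/2}dt$,
take the expectation, and substitute $w=2\varsigma^2t/(1+2\varsigma^2t)$. This gives

$$
F'(s)\ \propto\ \int_0^1w^{-1/2}(1-w)^{(D-1)/2}e^{-sw/(2\varsigma^2)}\,dw,
$$

which is entire. Rescaling $w$ by $s$ and using dominated convergence yields $sF''/F'\to-1/2$ and $sF'''/F''\to-3/2$. Hence the Gaussian objective is of power type, with $\gamma=1/2$.

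Write $h_y(u)=h(\|u-\varphi_y\|^2)$ and $\mathbf h(u)=(h_y(u))_y$. The risk $\mathcal R_p(u)=\sum_yp_yS(u,y)$ has a unique minimizer $u(p)$, characterized by

$$
\sum_y p_y\,\frac{\varphi_y-u}{h_y(u)}=0. \tag{2}
$$

Equivalently, $u=\sum_y\lambda_y\varphi_y$ for a probability vector $\lambda$ with $p\propto\lambda\,\mathbf h(u)$. In particular $u(p)\in\mathbb R^d$. By the implicit function theorem, $u(p)$ is analytic in $p$, up to the boundary of the simplex.

**Definition 2 (Fisher consistency).** The embedding is *consistent* for $\Delta$ and $F$ if some decoder $\mathbb R^d\to\mathcal Z$ sends $u(p)$ to an optimal output for every $p$.

Randomized decoders add nothing, since we could select any output that has positive probability.

### 2.3 Walls and tie sets

**Definition 3 (Wall).** A *wall* is a vector $\delta=\Delta(z,\cdot)-\Delta(z',\cdot)$ such that $z\ne z'$ are exactly the optimal outputs for some $p$ of full support. Its *tie set* is

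$$
Z_\delta=\{u\in\mathbb R^d:\ \text{for some }a\in\mathbb R^d,\ \ \delta_yh_y(u)=\langle a,\varphi_y-u\rangle\ \text{ for all }y\}.
$$

Every wall takes both signs. The optimality regions of the outputs are full-dimensional polytopes tiling the simplex. At a generic point of an interior facet, the optimal rows of $\Delta$ are collinear. There are exactly two of them, because a row lying between two others is never uniquely optimal. Two facts follow.

- Each optimality region is cut out of the simplex by inequalities $\langle\delta,p\rangle\le0$ with $\delta$ a wall.
- Every difference of rows is a sum of walls. Hence the walls *separate labels*: if $y\ne y'$, then $\delta_y\ne\delta_{y'}$ for some wall $\delta$.

**Lemma 1.** *If the embedding is consistent and $\delta$ is a wall, then $u(p)\in Z_\delta$ whenever $\langle\delta,p\rangle=0$. In particular, $\varphi$ is injective.*

**Proof.** First let $p$ be as in Definition 3, and put $u=u(p)$. Suppose that $\sum_y\eta_y(\varphi_y-u)/h_y(u)=0$. By (2), for small $\epsilon$ the normalizations of $p\pm\epsilon\eta$ both have minimizer $u$. If $\langle\delta,\eta\rangle\ne0$, their unique optimal outputs differ, which contradicts consistency. So $\delta$ is orthogonal to all such $\eta$, which means that $u\in Z_\delta$.

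For $c\in K$, the analytic function $p\mapsto\langle c,\delta\,\mathbf h(u(p))\rangle$ thus vanishes on a relatively open part of the convex set of distributions with $\langle\delta,p\rangle=0$. It therefore vanishes on the whole set, so $\delta\,\mathbf h(u(p))\in V$ there. The corresponding affine function takes at $u(p)$ the value $\sum_y\lambda_y\delta_yh_y(u(p))\propto\langle\delta,p\rangle=0$. Hence $u(p)\in Z_\delta$.

Finally, since each $Z_\delta$ is nonempty, $\varphi_y=\varphi_{y'}$ would force $\delta_y=\delta_{y'}$ for every wall. ∎

Let $B\subset\mathcal Y$ index an affine basis of $\mathbb R^d$ on which $\delta$ takes both signs. Let $\lambda_i(u)$, $i\in B$, be the barycentric coordinates, and set

$$
G(u)=\sum_{i\in B}\delta_i\lambda_i(u)h_i(u).
$$

Then $Z_\delta$ is defined by the analytic equations $G(u)=0$ and $\langle c,\delta\,\mathbf h(u)\rangle=0$ for $c\in K$.

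**Lemma 2.** *For a consistent embedding, the zero set $\Gamma$ of $G$ in the open simplex spanned by $\varphi(B)$ is a connected analytic hypersurface contained in $Z_\delta$.*

**Proof.** The map $p\mapsto u(p)$ is an analytic diffeomorphism from the distributions with support $B$ onto the open simplex, with inverse $p\propto\lambda(u)\mathbf h(u)$. It carries the hyperplane section $\langle\delta,p\rangle=0$ onto $\Gamma$. Apply Lemma 1. ∎

**Definition 4.** Given an injective embedding, a wall $\delta$ is:

- *free* if every label in its support is free;
- a *mirror* if $\delta\propto\mathbf 1_y-\mathbf 1_{y'}$ and all other embedded labels are equidistant from $\varphi_y$ and $\varphi_{y'}$;
- a *threshold* if $d=1$ and $\delta_y=a(\varphi_y-u_0)/h_y(u_0)$ for some $a,u_0\in\mathbb R$ and all $y$.

**Proposition 1 (Sufficient condition).** *For any radial surrogate, an injective embedding is consistent if each wall is free, a mirror or a threshold.*

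**Proof.** The optimality regions are cut out by walls, so it suffices to show that $u=u(p)$ determines the sign of each $\langle\delta,p\rangle$.

For a free wall, this is the sign of $\sum_y\delta_y\lambda_yh_y(u)$, and $u$ determines $\lambda_y$ for every free label.

For a mirror, let $u'$ be the reflection of $u$ in the bisector of $\varphi_y$ and $\varphi_{y'}$. Then

$$
\mathcal R_p(u)-\mathcal R_p(u')=(p_y-p_{y'})\big(S(u,y)-S(u,y')\big).
$$

If $u\ne u'$, the left side is negative, which determines the sign of $p_y-p_{y'}$. If $u=u'$, the component of (2) normal to the bisector gives $p_y=p_{y'}$.

For a threshold, $\langle\delta,p\rangle$ is a fixed multiple of $\mathcal R_p'(u_0)$, which has the sign of $u_0-u$. ∎

## 3. A sharp bound on the number of labels

In this section, we prove our first main result. Let $t(\Delta)$ be the largest number of nonempty classes into which the walls can be partitioned so that the spans of the classes, taken modulo constants, form a direct sum.

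**Theorem 1 (Dimension bound).** *Let an embedding of dimension $d\ge2$ be consistent for $\Delta$ and a radial surrogate of power type. Then:*

*(a) $n\le2d+1$;*

*(b) $d\ge n-1-\max\{t(\Delta),2\}$;*

*(c) if the walls that take only two values separate labels, then $d=n-1$.*

*For every $d\ge2$ and every radial surrogate, some loss has a consistent embedding with $n=2d+1$.*

Minimizers lie in the convex hull of the labels, where the equations of a tie set are hard to use. We follow the tie set out to infinity, where they become linear and quadratic conditions.

### 3.1 Tie sets at infinity

For $c\in K$, set $M_c=\sum_yc_y\varphi_y\varphi_y^{\top}$. Then

$$
\sum_yc_yf_yg_y=\langle\nabla f,M_c\nabla g\rangle\qquad(f,g\in V). \tag{3}
$$

**Proposition 2.** *Under the assumptions of Theorem 1, every wall $\delta$ belongs to $V$. For every unit vector $\omega\perp\nabla\delta$:*

*(i) $\delta\,\langle\omega,\varphi\rangle\in V$;*

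*(ii) if $c\in K$ and $c\delta\in K$, then $\operatorname{Tr}M_{c\delta}=2(1-\gamma)\langle\omega,M_{c\delta}\,\omega\rangle$.*

We use a classical fact (see, e.g., Ghys and Simon, 2020). Near each of its points, the zero set of a nonzero real-analytic function on the plane consists of that point and a finite, even number of disjoint arcs issuing from it.

**Proof.** Choose two labels at which $\delta$ has opposite signs, and extend them to a basis $B$. Let $\Lambda$ be the line through their images, and let $\Pi\subset\mathbb R^d$ be any plane containing $\Lambda$.

*The set $Z_\delta\cap\Pi$ is unbounded.* On $\Lambda$, only two terms of $G$ remain, and $G=0$ forces both barycentric coordinates to be positive. The diffeomorphism of Lemma 2, applied to this segment, shows that $G|_\Lambda$ has exactly one zero $u_0$ and that this zero is simple.

Near $u_0$, the set $\{G=0\}$ is therefore a connected analytic hypersurface transversal to $\Lambda$. By continuity of $u(p)$, the point $u_0$ lies in the closure of $\Gamma$. The other equations of $Z_\delta$ thus hold on an open part of this hypersurface, hence on all of it. So $Z_\delta\cap\Pi$ meets $\Lambda$ only at $u_0$, and near $u_0$ it is an arc crossing $\Lambda$.

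If $Z_\delta\cap\Pi$ were bounded, it would be a finite graph with all degrees even. The edge through $u_0$ would then lie on a cycle. This cycle has points on both sides of $\Lambda$, so it would meet $\Lambda$ a second time, a contradiction.

*Passing to the limit.* Take $v_j\in Z_\delta\cap\Pi$ with $s_j=\|v_j\|^2\to\infty$ and $v_j/\|v_j\|\to\omega$. Put $\Phi(v)=h(\|v\|^2)$. Definition 1 implies that $h(s')/h(s)$ and $h'(s')/h'(s)$ tend to $1$ when $s\to\infty$ and $s'/s\to1$. Hence, uniformly for bounded $w$,

$$
\frac{\Phi(v_j-w)}{h(s_j)}\to1,\qquad
\frac{\nabla\Phi(v_j-w)}{2\sqrt{s_j}\,h'(s_j)}\to\omega,\qquad
\frac{\nabla^2\Phi(v_j-w)}{2h'(s_j)}\to I+2(\gamma-1)\omega\omega^\top. \tag{4}
$$

The vectors $\delta\,\mathbf h(v_j)/h(s_j)\in V$ converge to $\delta$, so $\delta\in V$. The corresponding affine functions converge too, and the $j$-th one vanishes at $v_j$. Dividing by $\|v_j\|$ gives $\omega\perp\nabla\delta$.

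The line $\Lambda$ is not orthogonal to $\nabla\delta$, so $\Pi$ has just one direction orthogonal to $\nabla\delta$. By varying $\Pi$, we obtain every unit vector $\omega\perp\nabla\delta$ up to sign.

By the second limit in (4), the vectors

$$
\frac{\delta\,\mathbf h(v_j)-h(s_j)\,\delta}{2\sqrt{s_j}\,h'(s_j)}\in V
$$

converge to $-\delta\langle\omega,\varphi\rangle$. This proves (i).

For (ii), expand $0=\sum_yc_y\delta_y\Phi(v_j-\varphi_y)$ around $v_j$ by Taylor's formula with second-order remainder. The terms of orders zero and one cancel because $c\delta\in K$. Divide by $h'(s_j)$ and apply the third limit in (4). ∎

### 3.2 Proof of Theorem 1

We use the following observation several times:

> $(*)$ If a subspace of $K$ is stable under multiplication by a family of vectors that separates labels, then it is zero.

Indeed, such a subspace is stable under multiplication by each indicator $\mathbf 1_y$, which is a polynomial in the family. A vector with a single nonzero entry cannot sum to zero.

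**Step 1: wall gradients are eigenvectors.** Let $\delta$ be a wall and $e=\nabla\delta\ne0$. By (3) and Proposition 2(i), $\langle\omega,M_ce\rangle=0$ for all $c\in K$ and $\omega\perp e$. So there is a linear functional $\theta_\delta$ on $K$ with

$$
M_ce=\theta_\delta(c)\,e. \tag{5}
$$

Since $\sum_yc_y\delta_y=0$ and $\sum_yc_y\delta_y\varphi_y=M_ce$, we have $c\delta\in K$ exactly when $\theta_\delta(c)=0$.

If $\delta$ takes two values, then $\delta^2$ is an affine function of $\delta$ and lies in $V$. In that case $\theta_\delta(c)\|e\|^2=\sum_yc_y\delta_y^2=0$, so $K$ is stable under multiplication by $\delta$. Part (c) follows from $(*)$.

**Step 2: a vanishing criterion.** We claim that, for $c\in K$,

$$
\theta_\delta(c)=0\ \text{ and }\ \langle\omega,M_{c\delta}\,\omega\rangle=0\ \text{ for some nonzero }\omega\perp e
\quad\Longrightarrow\quad c\delta=0. \tag{6}
$$

Under these hypotheses, Proposition 2(ii) gives $\operatorname{Tr}M_{c\delta}=0$. As $\gamma\ne1$, it then shows that the quadratic form of $M_{c\delta}$ vanishes on all of $e^\perp$. By (5) applied to $c\delta$, the vector $e$ is an eigenvector of $M_{c\delta}$. So $M_{c\delta}$ is a traceless multiple of $ee^\top$, that is, $M_{c\delta}=0$.

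It remains to see that $N=\{c\in K:M_c=0\}$ is zero. Let $c\in N$, let $\delta$ be any wall, and put $f=\langle\omega,\varphi\rangle$ for a unit vector $\omega\perp\nabla\delta$. Then $\theta_\delta(c)=0$. Since $f$ and $\delta f$ lie in $V$, equation (3) gives

$$
\langle\omega,M_{c\delta}\,\omega\rangle=\sum_yc_y(\delta f)_yf_y=0.
$$

By the preceding paragraph, $c\delta\in N$. Hence $N=0$ by $(*)$, and (6) follows.

**Step 3: all wall gradients are parallel.** In this case every wall is an affine function of one wall $\delta$, which therefore separates labels. Fix a unit vector $\omega\perp e$. The two linear conditions in (6) define a subspace of $K$ that is annihilated by $\delta$, hence zero by $(*)$. So $\dim K\le2\le d$.

**Step 4: the wall gradients are not all parallel.** Let $K_0$ be the common kernel of all the $\theta_\delta$, and let $c\in K_0$. Given a wall $\delta$, choose a wall $\delta'$ whose gradient $e'$ is not parallel to $e$. Both $c\delta$ and $c\delta'$ lie in $K$, so

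$$
M_{c\delta}\,e'=\sum_yc_y\delta_y\delta'_y\varphi_y=M_{c\delta'}\,e.
$$

By (5), this vector is a multiple of both $e'$ and $e$, so it is zero. Let $\omega\ne0$ be the projection of $e'$ onto $e^\perp$. Then $M_{c\delta}\,\omega$ is a multiple of $e$, and (6) gives $c\delta=0$. This holds for every wall, so $K_0=0$ by $(*)$.

Thus $\dim K$ is at most the number of distinct functionals $\theta_\delta$. Walls with distinct functionals have orthogonal gradients, because these are eigenvectors of some symmetric $M_c$ with distinct eigenvalues. Hence $\dim K\le\min\{d,t(\Delta)\}$.

Since $\dim K=n-1-d$, Steps 3 and 4 prove (a) and (b).

**Step 5: sharpness.** Take $\mathcal Y=\{0,\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$ with the identity embedding, $\mathcal Z=\{\pm1\}^d$, and $\Delta(z,y)=1-\langle z,y\rangle$. Every wall is proportional to some $\mathbf 1_{e_j}-\mathbf 1_{-e_j}$ and is a mirror. Proposition 1 applies. ∎

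### 3.3 Multi-label classification and ranking

The Kendall loss between two rankings counts the pairs of items that they order differently.

**Corollary 1.** *Consider the Hamming loss on $\{\pm1\}^\ell$ with $\ell\ge2$, or the Kendall loss on rankings of $J\ge3$ items. For any radial surrogate of power type, an embedding is consistent if and only if the embedded labels are affinely independent. Its dimension is then $2^\ell-1$ or $J!-1$, respectively.*

Least squares is consistent in dimensions $\ell$ and $\binom J2$.

**Proof.** Sufficiency follows from Proposition 1. For necessity, note that all outputs tie under the uniform distribution. Let $z,z'$ differ by one coordinate, or by one adjacent transposition. Adding equal masses at $z$ and $z'$ makes them the only optimal outputs. The resulting wall takes two values, which record that coordinate or the order of that pair. These walls separate labels.

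If $d=1$, Lemma 1 at the uniform distribution would make all these walls proportional, which they are not. So $d\ge2$, and Theorem 1(c) applies. ∎

## 4. Consistent embeddings for the relaxed objective

In this section, $F(s)=\sqrt{\beta+s}$ for an arbitrary fixed $\beta>0$. We prove the converse of Proposition 1.

**Theorem 2 (Classification).** *Assume that $n\ge6$ or $d\ne2$. An embedding is consistent for the relaxed objective if and only if it is injective and each wall is free, a mirror or a threshold.*

Necessity for $d=1$ is Lemma 1, and Theorem 1 excludes $d=2$ when $n\ge6$. We therefore fix a consistent embedding with $d\ge3$ and a wall $\delta$.

In suitable coordinates, the tie set lies on a quartic and a cubic, while each label outside the basis imposes a quadratic equation. We show that this quadratic equation must be trivial unless the wall is a mirror.

### 4.1 A quartic and a cubic

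Call a basis $B$ *admissible* if $\delta$ takes both signs on $T=B\cap\operatorname{supp}\delta$, and $\varphi(T)$ is an affine basis of $\varphi(\operatorname{supp}\delta)$. Such bases exist, because $\varphi$ is injective. Fix one.

Place the origin at the circumcenter of $\varphi(B)$, and let $R$ be the circumradius. Write $\lambda_i(u)=o_i+\langle\nu_i,u\rangle$. Then $\sum_io_i=1$, and the only linear relation among the $\nu_i$ is $\sum_i\nu_i=0$.

Extend the inner product bilinearly to $\mathbb C^d$, and write $|u|^2=\langle u,u\rangle$. For $r\in\mathbb C^B$, define

$$
U(r)=-\tfrac12\sum_ir_i^2\nu_i,\qquad
E(r)=|U(r)|^2-\sum_io_ir_i^2+R^2+\beta,\qquad
C(r)=\sum_i\delta_ir_i\,\lambda_i(U(r)).
$$

The affine function with value $r_i^2$ at $\varphi_i$ is $v\mapsto\sum_io_ir_i^2-2\langle U(r),v\rangle$. It follows that

$$
\beta+|U(r)-\varphi_i|^2-r_i^2=E(r)\qquad(i\in B), \tag{7}
$$

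and that $U(r)$ is the only point $u$ for which $|u-\varphi_i|^2-r_i^2$ does not depend on $i$.

For $u\in\Gamma$, put $r_i(u)=\sqrt{\beta+\|u-\varphi_i\|^2}=h_i(u)/2$. Then $U(r(u))=u$, and both $E$ and $C$ vanish on $r(\Gamma)$.

The equation $E=0$ is a Cayley–Menger relation. For $d=2$ and $\beta=0$, it defines the Kummer surface that Compagnoni et al. (2017) study in source localization.

We use two known results. The homogeneous coordinate ring of a complex projective hypersurface is a unique factorization domain in each of these cases:

- The hypersurface has dimension at least four and finitely many singular points. This is a standard consequence of Grothendieck (1968, Exp. XI, Cor. 3.14).
- It is a threefold of degree $q\ge3$ with fewer than $(q-1)^2$ singular points, all of them ordinary double points (Cheltsov, 2010, Remark 1.2 and Theorem 1.4 in the arXiv version).

**Lemma 3.** *Let $\widetilde E(r,\tau)$ be the homogenization of $E$. Then $\mathbb C[r,\tau]/(\widetilde E)$ is a unique factorization domain.*

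**Proof.** The hypersurface $\{\widetilde E=0\}\subset\mathbb P^{d+1}$ has dimension $d$. At a singular point,

$$
\partial_{r_i}\widetilde E=-2r_i\big(\tau^2o_i+\langle\nu_i,U\rangle\big)=0\qquad(i\in B).
$$

Suppose that $\tau=1$, and let $I=\{i:\lambda_i(U)\ne0\}$, which is nonempty. For $i\in I$ we have $r_i=0$, so (7) gives $|U-\varphi_i|^2=-\beta$. Thus $U$ lies in the complex affine hull of $\varphi(I)$ and is equidistant from its points. These conditions form a nonsingular real linear system, so $U$ is real. This contradicts $\beta>0$.

Suppose that $\tau=0$. Then $\overline{r_i}^{\,2}\langle\nu_i,U\rangle=0$ for every $i$. Summing gives $\langle\overline U,U\rangle=0$, so $U=0$ and all the $r_i^2$ are equal. The singular points are therefore the $2^d$ points $[\pm1:\dots:\pm1:0]$.

Near such a point, write $r_i=\pm(1+v_i)$, with one $v_i$ fixed at zero. The quadratic part of $\widetilde E$ is $|\sum_iv_i\nu_i|^2-\tau^2$, which is nondegenerate. The first quoted result covers $d\ge4$. The second covers $d=3$, since $8<9$. ∎

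**Lemma 4.** *If $C$ is reducible over $\mathbb C$, then $T$ consists of two labels, say $1$ and $2$, with $\delta_1=-\delta_2$, and the bisector of $\varphi_1$ and $\varphi_2$ is $\{\lambda_1=\lambda_2\}$.*

**Proof.** A reducible cubic has one or three linear factors, counted with multiplicity. Consider the group generated by complex conjugation of coefficients, by $r\mapsto-r$, and by the sign changes of the $r_i$ with $i\notin T$. It preserves $C$ up to sign, and its order is a power of two. It therefore fixes some linear factor $L$ up to a scalar.

We may take $L$ real and homogeneous. The monomial $r_i^3$ occurs in $C$ for each $i\in T$, so $L$ involves each such $r_i$. Invariance then forces $L=\sum_{i\in T}L_ir_i$, with all $L_i\ne0$. By the same symmetries,

$$
C/L=q_0+\sum_{i\in B}a_ir_i^2+\sum_{\{i,j\}\subset T}q_{ij}L_iL_jr_ir_j .
$$

Put $w_i=\delta_i\nu_i/L_i$. For distinct $i,j,l\in T$, comparing the coefficients of $r_ir_jr_l$, of $r_ir_j^2$ and $r_j^3$, and of $r_i$ gives

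$$
q_{ij}+q_{jl}+q_{il}=0,\qquad
\langle w_j-w_i,\nu_j\rangle=2L_j^2q_{ij},\qquad
\delta_io_i=L_iq_0. \tag{8}
$$

*Case $|T|\ge4$.* Take four labels $1,2,3,4$ in $T$. The first relation gives $q_{12}=q_{34}$, $q_{13}=q_{24}$ and $q_{14}=q_{23}$. Hence $\sum_{j\ne i}q_{ij}=0$ for each $i$, the sum running over these four labels. The second relation gives

$$
\|w_i-w_j\|^2=2(\delta_iL_i+\delta_jL_j)\,q_{ij}.
$$

Summed over the six pairs, the right side vanishes. So $w_1=w_2$, although $\nu_1$ and $\nu_2$ are linearly independent. This is a contradiction.

*Case $|T|=3$.* Given $(r_i)_{i\in T}$, let $u$ be the point of the complexified plane of $\varphi(T)$ at which $|u-\varphi_i|^2-r_i^2$ is constant on $T$. Choose the other $r_i$ to make it constant on $B$. Then $U(r)=u$, and $C(r)$ equals the value of the cubic built from the triangle $\varphi(T)$ alone. So $L$ divides that cubic, and we may use (8) with the $o_i$ and $\nu_i$ of the triangle.

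Since $\sum_io_i=1$, we have $q_0\ne0$, and so all $o_i\ne0$. Rescale $L$ to make $q_0=1$, which gives $w_i=\nu_i/o_i$. The midpoint of the side opposite $j$ is the foot of the perpendicular from the circumcenter, namely $-o_j\nu_j/\|\nu_j\|^2$. For $i\ne j$ we have $\lambda_i=1/2$ there, so

$$
o_i\|\nu_j\|^2-o_j\langle\nu_i,\nu_j\rangle=\tfrac12\|\nu_j\|^2 .
$$

The second relation in (8) becomes $o_io_jq_{ij}=\|\nu_j\|^2/(4L_j^2)$. By symmetry in $i$ and $j$, this is the same number $\varrho>0$ for all pairs. Then $q_{12}+q_{23}+q_{13}=\varrho/(o_1o_2o_3)\ne0$, which contradicts (8).

*Case $|T|=2$.* Write $L\propto r_1-\eta r_2$. The nonzero affine function $A=\eta\delta_1\lambda_1+\delta_2\lambda_2$ vanishes at $U(r)$ whenever $r_1=\eta r_2\ne0$. A real point $u$ is of this form as soon as

$$
\|u-\varphi_1\|^2-\|u-\varphi_2\|^2=(\eta^2-1)\,r_2^2
$$

for some complex $r_2\ne0$. If $\eta^2\ne1$, then $A$ vanishes everywhere off the bisector, which is impossible. So $\eta=\pm1$, and the zero set of $A$ is the bisector. Evaluating at the midpoint gives $\eta\delta_1+\delta_2=0$. Since $\delta_1$ and $\delta_2$ have opposite signs, $\eta=1$ and $A\propto\lambda_1-\lambda_2$. ∎

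### 4.2 Proof of Theorem 2

Sufficiency is Proposition 1. It remains to show that the wall $\delta$ fixed above is free or a mirror.

**Suppose that $C$ is irreducible for some admissible basis.** Let $\mathfrak p\subset\mathbb C[r,\tau]$ be the homogeneous ideal of $r(\Gamma)$. It is prime, because $\Gamma$ is a connected analytic manifold. Its variety contains the real $(d-1)$-manifold $r(\Gamma)\subset\mathbb R^B$. It also lies on both the irreducible quartic and the cubic, so its dimension is exactly $d-1$.

By Lemma 3, $\mathfrak p=(\widetilde E,P)$ for a nonconstant form $P$. Every form of degree at most three in $\mathfrak p$ is then a multiple of $P$. In particular $P$ divides the homogenization of $C$, so $\deg P=3$. Hence no nonzero polynomial of degree at most two vanishes on $r(\Gamma)$.

Let $y\notin B$ and $\mu_i=\lambda_i(\varphi_y)$. On $\Gamma\subset Z_\delta$, the function $r_y=h_y/2$ satisfies

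$$
\delta_yr_y=\sum_i\mu_i\delta_ir_i,\qquad r_y^2=\sum_i\mu_ir_i^2+\|\varphi_y\|^2-R^2 .
$$

Eliminating $r_y$ gives a relation of degree at most two on $r(\Gamma)$, which must be an identity of polynomials:

$$
\Big(\sum_i\mu_i\delta_ir_i\Big)^2=\delta_y^2\Big(\sum_i\mu_ir_i^2+\|\varphi_y\|^2-R^2\Big).
$$

By injectivity at least two $\mu_i$ are nonzero, while the quadratic form on the left has rank at most one. So $\delta_y=0$, and then $\mu_i\delta_i=0$ for all $i$. The vectors $\mathbf 1_y-\sum_i\mu_i\mathbf 1_i$, $y\notin B$, span $K$ and vanish on $\operatorname{supp}\delta$. The wall is free.

**Suppose that $C$ is reducible for every admissible basis.** By Lemma 4, $T=\{1,2\}$, so $\varphi(\operatorname{supp}\delta)$ lies on a line. The other $d-1$ basis points lie on the bisector of $\varphi_1$ and $\varphi_2$.

If the support contained a third label, we could exchange it with the label of $T$ that has the same sign, and obtain another admissible basis. The other basis points would then lie on two distinct parallel bisectors, which is impossible. So $\delta\propto\mathbf 1_1-\mathbf 1_2$.

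By Proposition 2, $\delta\in V$. Its affine function is proportional to $\lambda_1-\lambda_2$, so every other embedded label lies on the bisector. The wall is a mirror. ∎

### 4.3 The least dimension

Call a wall a *pair wall* if it is proportional to some $\mathbf 1_y-\mathbf 1_{y'}$, and in that case join $y$ and $y'$ by an edge. A connected component of the resulting graph on $\mathcal Y$ is a *block* if every wall that is not a pair wall vanishes on it. Let $b(\Delta)$ be the number of blocks.

**Corollary 2 (Dimension formula).** *Let $n\ge6$. Among consistent embeddings for the relaxed objective that are not contained in a line, the least dimension is*

$$
n-\max\{b(\Delta),1\}.
$$

**Proof.** Let $c\in K$. By Theorem 2, $c$ vanishes on the support of every wall that is not a pair wall. Along each edge we have $c_y=c_{y'}$. Indeed, both entries vanish if the wall is free, and for a mirror we pair $c$ with the signed distance to the bisector.

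So $c$ is constant on each block, is zero outside the blocks, and sums to zero. This gives $\dim K\le\max\{b(\Delta)-1,0\}$.

For equality, work in $\mathbb R^{\mathcal Y}$. Set $\varphi_y=\mathbf 1_y-\mathbf 1_A/|A|$ if $y$ lies in a block $A$, and $\varphi_y=\mathbf 1_y$ otherwise. All walls vanish on a singleton block, so there is at most one such block, and $\varphi$ is injective. Walls inside blocks are mirrors, and all other walls are free. The space $K$ is exactly the one described above, and the dimension is at least $(n-1)/2>1$. ∎

The formula does not depend on $\beta$. A loss improves on the one-hot dimension only if it has several blocks. In a block, the optimal decision depends on the probabilities only through their order within that block.

## 5. Dependence on the posterior variance

The preceding results concern exact consistency at a fixed level of smoothing. In this section, we measure the error made by keeping the usual Hamming embedding.

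**Proposition 3 (Excess risk on the cube).** *Let $\ell$ be even, let $\varphi_y=y/\sqrt\ell$ on $\{\pm1\}^\ell$, and let $\Delta$ be the fraction of differing coordinates. For the relaxed objective, let $\varepsilon(\beta)$ be the infimum over decoders of the worst-case excess risk of decoding $u(p)$. Then*

$$
\frac1{32\beta+52}\le\varepsilon(\beta)\le\frac2{5\beta}.
$$

**Proof.** For the lower bound, use labels that are constant on each half of the coordinates. Give $(+,-)$, $(+,+)$ and $(-,+)$ the weights $\lambda=(\frac14,\frac14,\frac12)$. Their barycenter $u$ has coordinates $0$ on the first half and $1/(2\sqrt\ell)$ on the second. Its squared distances to the three labels are $13/8$, $5/8$ and $5/8$.

Put $r_1=\sqrt{\beta+13/8}$ and $r_0=\sqrt{\beta+5/8}$. By (2), $u=u(p)$ for $p\propto(r_1,r_0,2r_0)$. Under $p$, each coordinate in the first half has mean

$$
a=\frac{r_1-r_0}{r_1+3r_0}\ge\frac1{8r_1^2}=\frac1{8\beta+13}.
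$$

Flipping the first half preserves $u$ and changes this mean to $-a$. For any output, the two excess risks add up to at least $a/2$, so one of them is at least $a/4$.

For the upper bound, decode $u=u(p)$ by signs. The excess risk is at most $\|\mu-u\|$, where $\mu=\mathbb E_p\varphi$. With $r_y=\sqrt{\beta+\|u-\varphi_y\|^2}$ and $\lambda\propto p/r$, equation (2) gives $\mathbb E_\lambda\varphi=u$ and

$$
\mu-u=\frac{\operatorname{Cov}_\lambda(r,\varphi)}{\mathbb E_\lambda r},\qquad
\mathbb E_\lambda\|\varphi-u\|^2=1-\|u\|^2 .
$$

Since $r^2=\beta+1+\|u\|^2-2\langle u,\varphi\rangle\ge\beta$, the standard deviation of $r$ is at most $\|u\|\sqrt{(1-\|u\|^2)/\beta}$. By Cauchy–Schwarz,

$$
\|\mu-u\|\le\frac{\|u\|(1-\|u\|^2)}\beta\le\frac2{3\sqrt3\,\beta}<\frac2{5\beta}.\qquad∎
$$

The indicator embedding of the Hamming loss in $\mathbb R^{2\ell+1}$ is this cube scaled by $\sqrt{\ell/2}$. Proposition 3 therefore applies to it with $\beta=(4+2/\ell)\sigma^2k(x,x)$.

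Cantelobre et al. (2020) consider two posteriors. With unit variance, the worst-case excess risk of the pointwise population minimizer is positive and independent of the sample size $m$. With their wide posterior, $\sigma^2\propto m^{1-2\alpha}$, and at an input with $k(x,x)>0$ this excess risk tends to zero if and only if $\alpha<1/2$.

## 6. Discussion

### 6.1 Structured losses and the square

The dimension saving of the Hamming loss over the 0–1 loss depends on the regression loss as well as on the task. Under either objective in (1), at any fixed variance, the Hamming loss needs the full one-hot dimension. This does not contradict the PAC-Bayes bound of Cantelobre et al. (2020), which measures distance to the conditional mean. It concerns the objectives obtained from that bound. To keep a small embedding and remove the error, one can let the smoothing grow as in Section 5, and the surrogate then becomes asymptotically quadratic.

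### 6.2 Role of the assumptions

Analyticity cannot be weakened to smoothness. A smooth radial loss can equal the square throughout the convex hull of the labels and still have power growth at infinity. The condition $d\ge2$ is also needed, since a threshold wall can separate any number of labels on a line.

### 6.3 Remaining cases

Theorem 2 does not cover planar embeddings of four or five labels. For the Gaussian objective, Theorem 1 gives the exact dimension when two-valued walls separate labels, and a lower bound otherwise. The construction in Corollary 2 is consistent for that objective too, but I have not proved that it is optimal for every loss.
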